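\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\calH}{{\cal H}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Real}{Re}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\title{A quantum canonical tester for symmetric properties of\\
distributions with few large probability values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many quantum queries does it take to decide a given symmetric property of a
distribution on $N$ elements, and which algorithm is best? We answer both questions,
up to a factor $\poly(D,\log N)$, when the probabilities above roughly $1/T^2$ come
from a known list of $D$ values, where $T$ is the number of queries. Smaller
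probabilities may take any number of values. The property needs no continuity, and
no gap is required between yes- and no-instances. We show that the query complexity
is that of the hardest pair of instances, that it is given by a semidefinite program
describing a single element of the domain, and that it is attained by a tester whose
queries do not depend on the property. For probabilities that are fixed multiples
of $1/N$, each occurring $\Omega(N)$ times, we solve the program in closed form.
We also show that a characterization by the hardest pair must lose a factor
$\Omega(\sqrt D)$.
\end{abstract}

\section{Introduction}
\subsection{Problem statement and main results}

Let an unknown distribution $p$ on $[N]$ be given by an oracle $O:[S]\to[N]$, so that
$p_i$ is the fraction of inputs mapped to $i$. Bravyi, Harrow and Hassidim~\cite{BHH}
found quantum speedups in this model for three testing problems, each with its own
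strategy. Classically, Valiant's Canonical Tester~\cite{Val} is nearly optimal for
all sufficiently continuous symmetric properties at once. The authors of~\cite{BHH}
asked for a quantum counterpart, that is, for a characterization of the optimal
quantum testers of symmetric properties. We study the following form of this question.

\begin{problem}[\bf Symmetric testing over $\Omega$]${}$\\
{\rm\underline{Instance:}} A finite set $\Omega\subset[0,1]$ of rational numbers.
Two disjoint nonempty sets of distributions on $[N]$, the yes- and no-instances,
both closed under relabeling and having all probabilities in $\Omega$.
Access to an oracle generating $p$.\\
{\rm\underline{Promise:}} $p$ is a yes-instance or a no-instance.\\
Determine the set to which $p$ belongs.
\end{problem}

As in~\cite{BHH}, the problem is \emph{testable in $T$ queries} if for every $S$ some
$T$-query quantum algorithm solves it with probability at least $2/3$. In particular,
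our lower bounds concern large $S$. Let $Q(p,q)$ be the complexity of distinguishing
the relabelings of $p$ from those of $q$.

Our tester only estimates \emph{additive statistics} $\sum_iF(p_i)$. The price of such
an estimate is described by the following object, in which $N$ does not appear.

\begin{dfn}\label{dfn:cert}
A \emph{certificate} for $F:\Omega\to\mathbb R$ consists of real vectors
$u_k(x),v_k(x),w_k(x)$, with $x\in\Omega$ and $k=0,1,\ldots$, finitely many of them
nonzero, such that for all $x,y\in\Omega$
\begin{align}
\sum_k z^k\la u_k(x),u_k(y)\ra-1&=\Gamma_v(x,y)+\Gamma_v(y,x),\label{c1}\\
F(x)-F(y)&=\Gamma_w(x,y)-\Gamma_w(y,x)\label{c2}
\end{align}
as polynomials in $z$. Here
\[
\Gamma_v(x,y)=(z\sqrt y-\sqrt x)\sum_kz^k\la v_k(x),u_k(y)\ra,
\]
and $\Gamma_w$ is defined in the same way. The \emph{cost} of the certificate is the
function $c(x)=\sum_k(\|v_k(x)\|^2+\|w_k(x)\|^2)$.
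\end{dfn}

Using certificates on the set of values that occur in $p$ or $q$, define
\begin{equation}\label{tau}
\tau(p,q)^2=\inf\Big\{\sum_i\big(c(p_i)+c(q_i)\big)\ :\
\sum_iF(p_i)-\sum_iF(q_i)\ge1\Big\}.
\end{equation}
This is a semidefinite program with one Gram matrix for each $k$. Each matrix has
three rows per probability value, however many elements take that value.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $N,D\ge2$, $T\ge1$
and $\Lambda=(D\log_2N)^C$. Suppose that at most $D$ members of $\Omega$ exceed
$(\Lambda T)^{-2}$. For every symmetric testing problem over $\Omega$, each of the
following statements implies the other two with $T$ replaced by $\Lambda T$:
\begin{enumerate}
\item[(a)] the problem is testable in $T$ queries;
\item[(b)] $Q(p,q)\le T$ for every yes-instance $p$ and no-instance $q$;
\item[(c)] $\tau(p,q)\le T$ for every yes-instance $p$ and no-instance $q$.
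\end{enumerate}
Each of them also implies that the problem is solved in $\Lambda T$ queries by a
canonical tester, which uses the sets of yes- and no-instances only after its last query.
\end{theorem}

In particular, if $|\Omega|\le D$ then the query complexity of every symmetric problem
over $\Omega$ equals $\max_{p,q}\tau(p,q)$ up to a factor $\poly(D,\log N)$.
Since the theorem does not relax the promise, it covers the problem of distinguishing
the uniform distribution from one that is uniform on half of the domain. It also
covers instances that differ in only a few elements. Both kinds of problem appear
in the following closed form.

\begin{theorem}\label{thm:flat}
Fix $\alpha>0$ and distinct nonnegative rationals $a_1,\ldots,a_D$. Let $p,q$ have all
probabilities in $\{a_1/N,\ldots,a_D/N\}$, with each of these values occurring at least
$\alpha N$ times in $p$ or in $q$. Assume that $q$ is not a relabeling of $p$, and put
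$\Delta_k=|\sum_i(Np_i)^k-\sum_i(Nq_i)^k|$. Then
\[
\tau(p,q)=\Theta\Big(\frac{N}{\max_{2\le k<D}\ \Delta_k^{\,2^{k-1}/(2^k-1)}}\Big),
\qquad
\Omega\Big(\frac{\tau(p,q)}{\log^CN}\Big)\le Q(p,q)\le O(\tau(p,q)),
\]
with constants depending on $\alpha$ and $a_1,\ldots,a_D$.
\end{theorem}

If the first unmatched moment has order $k$ and differs by $\Theta(N)$, this gives
$N^{1/3},N^{3/7},N^{7/15},\ldots$ for $k=2,3,4,\ldots$. If all moments differ by $O(1)$,
it gives $N$. The formula also settles every intermediate accuracy.

Some restriction on the large values is unavoidable in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gap}
For every even $N$ there is a symmetric testing problem with $|\Omega|=2N$ whose query
complexity is $\Omega(\sqrt N)\cdot\max_{p,q}Q(p,q)$, where the maximum is over
yes-instances $p$ and no-instances $q$.
\end{theorem}

\subsection{Discussion and open problems}

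Much of the work following~\cite{BHH} treats one property at a time, see for
example~\cite{CFMW,BKT,GL}. Three general results are relevant here. The adversary
bound characterizes quantum query complexity~\cite{Rei}, including for oracles that
prepare states~\cite{Bel}, but its variables are indexed by all inputs. Huang, Li, Ye
and Zheng~\cite{HLYZ} proved that permutation symmetry permits at most a quadratic
speedup, which determines the complexity only within a polynomial range.

The third and closest result is the moment matching method of Kayal, Magniez, Sen and
Szab\'o~\cite{KMSS}. For fixed frequency distributions whose moments match exactly below
order $k$, they prove the lower bound $\Omega(N^{(2^{k-1}-1)/(2^k-1)})$. They also prove
a weaker bound for larger supports. These exponents were known for finding
multi-collisions~\cite{LZ}, and as upper bounds for testing
$k$-collision-freeness~\cite{AMSS}. Like~\cite{KMSS}, we interpolate between two
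instances and study the acceptance probability as a function of one element. The new
point is that this function can itself be summed over the whole domain by a quantum
algorithm, at nearly the cost of the original tester. This makes the hybrid argument
tight for every pair covered by Theorem~\ref{thm:main}, even if the moments match only
approximately or the probabilities lie on many scales. The bounds of~\cite{KMSS} hold
already for $S=N$, a case on which our lower bounds say nothing.

Our conclusion that additive statistics suffice parallels the classical theorem of
Valiant and Valiant on linear estimators~\cite{VV}. The simulation in
Section~\ref{subs:sim} is a form of Zhandry's compressed oracle~\cite{Zha19}.

We do not answer the question of~\cite{BHH} in full. We treat one distribution and not
pairs of distributions, and we make no claim about running time. Moreover, the
no-instances of a problem such as testing Uniformity have arbitrary large
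probabilities, and Theorem~\ref{thm:main} applies only to their restriction to a
suitable $\Omega$. The instances in Theorem~\ref{thm:gap} are extremely close in the
$L_1$-norm, so the dependence on $D$ might be removable when the no-instances are all
distributions at constant distance from the property.

Section~\ref{sec:prelim} collects the results we use. Section~\ref{sec:est} turns
certificates into algorithms. Section~\ref{sec:canon} describes the canonical tester and
derives Theorem~\ref{thm:main} from a lemma proved in Section~\ref{sec:lower}.
Theorem~\ref{thm:gap} is proved in Section~\ref{subs:gap}, and
Theorem~\ref{thm:flat} in Section~\ref{sec:flat}.

\section{Preliminaries}\label{sec:prelim}

The \emph{histogram} of $p$ is $h_p(x)=\#\{i:p_i=x\}$. We write
$\la F,h\ra=\sum_xF(x)h(x)$, and $\delta_x$ for the histogram of one element of value $x$.

Direct sums of certificates, weighted by square roots of probabilities, show that the
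set of achievable pairs $(F,c)$ is convex. Constants have cost zero. Hence if $F$ has
cost $c$, then $\lambda F$ has cost $\lambda c$ for $0\le\lambda\le1$. Rescaling $w$ shows
that $\lambda F$ has cost at most $\lambda^2c$ for $|\lambda|\ge1$.

Let $\{\Phi_X\}$ and $\{\Phi_Y\}$ be two disjoint finite families of unit vectors.
For a matrix $J$, let $\|J\|_*$ be the infimum of all $r$ for which
\[
J(X,Y)=\la V_X,(\Phi_X-\Phi_Y)\otimes U_Y\ra+\la(\Phi_X-\Phi_Y)\otimes U_X,V_Y\ra
\]
with vectors satisfying $\|U\|^2+\|V\|^2\le r$ at every index. This is a norm.
Multiplying $J$ entrywise by $\la\xi_X,\xi_Y\ra$ increases it by a factor of at most
$\max\|\xi\|^2$, as one sees by taking tensor products.

\begin{theorem}[{\cite[Theorem 2]{Bel}}]\label{thm:adv}
Given a unitary that prepares a state from one of the two families, and its inverse,
the families can be distinguished with bounded error in $O(\|\mathbf 1\|_*)$ queries.
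Here $\mathbf 1$ is the all-ones matrix.
\end{theorem}

We also use three known facts.
\begin{itemize}
\item[(F1)] For fixed $T$ and $S\to\infty$, a $T$-query quantum algorithm has vanishing
advantage in distinguishing a uniformly random oracle generating $p$ from an oracle
whose $S$ values are independent samples from $p$. This follows from the
indistinguishability of random functions and random permutations~\cite{Zha15}, see
\cite[Proposition 3]{Bel}.
\item[(F2)] If a partial function on strings is invariant under permutations of the
positions and has bounded-error quantum query complexity $T$, then its randomized query
complexity is $O(T^2)$, for any finite alphabet~\cite[Theorem 1.1]{HLYZ}.
\item[(F3)] Suppose that items $i$ independently receive at most one type, and receive
type $j$ with probability $\rho_{ij}$. The numbers of items of each type are within total
variation distance $8.8\sum_j\max_i\rho_{ij}$ of independent Poisson variables with the
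same means. This follows from Roos's theorem~\cite{Roos}, see also~\cite{Val}.
\end{itemize}

\section{Quantum algorithm for estimating additive statistics}\label{sec:est}

The next lemma says that the costs of the $N$ elements add up under a square root.

\begin{lemma}\label{lem:est}
Let $F$ have a certificate of cost $c$, let $b\in\mathbb R$ and $0<\delta\le1$. Under the
promise $\la c,h_p\ra\le T^2$, one can distinguish $\la F,h_p\ra\ge b+\delta$ from
$\la F,h_p\ra\le b$ with bounded error in $O(T/\delta)$ queries.
\end{lemma}

\begin{proof}
One query to an oracle $X$ generating $p$ prepares
$\Phi_X=\sum_i\sqrt{p_i}\,|i\ra\otimes\psi^i_X$. Here $\psi_X^i$ is the uniform
superposition over the preimage of $i$, or any real unit vector if $p_i=0$. Put
\[
u^i_X=\bigoplus_ku_k(p_i)\otimes(\psi^i_X)^{\otimes k},\qquad
v^i_X=\bigoplus_kv_k(p_i)\otimes(\psi^i_X)^{\otimes k}.
\]
Setting $x=y$ and $z=1$ in (\ref{c1}) gives $\|u_X^i\|=1$.
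For $0<s\le1$ consider the following vectors, built on one bosonic Fock space per element:
\[
U_X=\bigotimes_i\Big(e^{-s/2}\bigoplus_{j\ge0}\frac{(\sqrt s\,u^i_X)^{\otimes j}}{\sqrt{j!}}\Big),
\qquad
V_X=\frac1{\sqrt s}\sum_i|i\ra\otimes\psi^i_X\otimes a_i^\dag(v^i_X)\,U_X .
\]
The operator $a_i^\dag(v)$ creates a particle in state $v$ in the $i$-th factor. We have
$\|U_X\|=1$ and $a_i(v)U_X=\sqrt s\,\la v,u_X^i\ra U_X$. The commutation relation then
gives $\|a_i^\dag(v)U_X\|^2\le(1+s)\|v\|^2$, so $\|V_X\|^2\le2T^2/s$.
Only finitely many vectors occur, so the infinite dimension is harmless.

Let $Y$ generate $q$, and let $\kappa_s=\la U_X,U_Y\ra
=\exp(s\sum_i(\la u^i_X,u^i_Y\ra-1))$. Then
\[
\la V_X,(\Phi_Y-\Phi_X)\otimes U_Y\ra=\kappa_s\sum_i\Gamma_v(p_i,q_i),
\]
where the $i$-th term is evaluated at $z=\la\psi_X^i,\psi_Y^i\ra$. After balancing the
norms of $U$ and $V$, this shows that the right side has $\|\cdot\|_*$ norm $O(T/\sqrt s)$.
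The same holds with $p_i$ and $q_i$ exchanged, and with $w$ in place of $v$.

Put $\varphi_X=\la F,h_p\ra$ and $\varphi_Y=\la F,h_q\ra$. Equations (\ref{c1})
and (\ref{c2}) give
\[
\|1-\kappa_1\|_*\le\int_0^1\|\partial_s\kappa_s\|_*\,ds=O(T),\qquad
\|\kappa_1(\varphi_X-\varphi_Y)\|_*=O(T).
\]
Now restrict to $\varphi_X\ge b+\delta$ and $\varphi_Y\le b$. With $b'=b+\delta/2$,
\[
\frac1{\varphi_X-\varphi_Y}=\int_0^\infty e^{-r(\varphi_X-b')}\,e^{-r(b'-\varphi_Y)}\,dr
\]
is an inner product of vectors of squared norm at most $1/\delta$. Therefore
$\|\kappa_1\|_*=O(T/\delta)$ and $\|\mathbf 1\|_*=O(T/\delta)$.
Theorem~\ref{thm:adv} completes the proof.
\end{proof}

In particular,
\begin{equation}\label{upper}
Q(p,q)=O(\tau(p,q)).
\end{equation}
If $|F|\le1$, binary search with majority votes estimates $\la F,h_p\ra$ within $\delta$,
with failure probability $\omega$, in $(T/\delta)\poly\log(N/\delta\omega)$ queries.

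\section{The canonical tester}\label{sec:canon}

Fix $N,D,T$ and set
\[
K=\lceil C_0\log_2(ND)\rceil,\quad M=D+K,\quad
\eta=M^{-c_1},\quad T'=M^{c_2}T,\quad \theta=M^{-c_3}T^{-2}.
\]
The absolute constants $c_1,c_2,c_3,C_0$ are chosen sufficiently large, in this order.
In particular, $N2^{-K}$ is smaller than every inverse power of $M$ that appears below.

Call a value \emph{light} if it is at most $\theta$, and assume that all but at most $D$
members of $\Omega$ are light. A function $F:\Omega\to[-1,1]$ is \emph{tame} if on the
light values it is within $2^{-K}$ of a polynomial of degree at most $K$. Let $\bar F$ be
obtained from $F$ by using such a polynomial on the light values.

Let $\calH_0$ be the simplex of nonnegative real functions on $\Omega$ with sum $N$.
We say that $F$ \emph{splits} a set $\calH\subseteq\calH_0$ if
\begin{enumerate}
\item[(i)] $F$ is tame;
\item[(ii)] $F$ has a certificate with $\la c,h\ra\le T'^2$ for all $h\in\calH$;
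\item[(iii)] $\la F,h-h'\ra>\eta$ for some $h,h'\in\calH$.
\end{enumerate}

\begin{center}
\fbox{\parbox{14.5cm}{{\bf CanonicalTest}$(T)$

Set $\calH=\calH_0$ and $\delta=\eta/(100M)$.

While some function $F$ splits $\calH$:

\quad Use Lemma~\ref{lem:est} to get an estimate $e$ of $\la F,h_p\ra$ with precision $\delta$.

\quad Replace $\calH$ by $\{h\in\calH:|\la\bar F,h\ra-e|\le3\delta\}$.

Accept iff $\calH$ contains the histogram of a yes-instance.}}
\end{center}

More statistics become affordable as $\calH$ shrinks. Our main lemma says that when the
loop ends, no $T$-query algorithm can tell the remaining candidates apart.

\begin{lemma}\label{lem:main}
Suppose that no function splits $\calH\subseteq\calH_0$. If $p$ and $q$ are distributions
with $h_p,h_q\in\calH$, then the relabelings of $p$ and $q$ cannot be distinguished in
$T$ queries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
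We first bound the number of rounds, assuming that all estimates are correct. Then the
true histogram $h_p$ stays in $\calH$, so the promise of Lemma~\ref{lem:est} holds in
every round.

Map each $h$ to its counts at the non-light values and its light moments of orders
$0,\ldots,K$. All the cuts factor through this linear map. The image of $\calH_0$ is a
polytope of some dimension $d\le M+1$, and we measure $d$-dimensional volume there.
A convex body of width $W$ in some direction has volume at least $W/d$ times that of its
largest orthogonal section. In each round $\la\bar F,h\ra$ ranges over an interval of
length at least $\eta/2$, of which we keep a part of length at most $6\delta$. So the
volume is multiplied by at most $12d\delta/\eta\le1/2$.

On the other hand, since $|\bar F|\le2$, no cut removes a point of
$h_p+\frac{\delta}{4N}(\calH_0-h_p)$. Hence there are at most $(M+1)\log_2(4N/\delta)$
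rounds. We abort if this number is exceeded, and we choose the failure probabilities of
the estimates to sum to $1/3$. The tester makes $T\poly(M)$ queries.

Assume (b). If the estimates are correct, a yes-instance is accepted. A no-instance is
rejected, since by Lemma~\ref{lem:main} the final $\calH$ cannot contain instances of both
kinds. Thus (b) implies (a), and the algorithm is the canonical tester.

Next apply Lemma~\ref{lem:main} to $\calH=\{h_p,h_q\}$. Under (b) some $F$ splits this set.
Using $\pm F/\eta$ in (\ref{tau}) gives $\tau(p,q)\le\sqrt2\,T'/\eta$, so (b) implies (c).

Finally, (a) implies (b), and by (\ref{upper}) statement (c) implies (b) with $O(T)$ in
place of $T$. For a large enough $C$, all these losses are at most $\Lambda$, and all the
thresholds $\theta$ used are at least $(\Lambda T)^{-2}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In Sections~\ref{subs:one} and~\ref{subs:sim} we extract certificates from an arbitrary
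quantum algorithm. Sections~\ref{subs:light}--\ref{subs:interp} use them to prove
Lemma~\ref{lem:main}.

\subsection{Experiments on a single element}\label{subs:one}

A \emph{process} acts on a finite-dimensional Hilbert space graded by a \emph{charge}
$k\ge0$, with a distinguished unit vector $|0\ra$ of charge zero. It depends on a parameter
$x\ge0$ through the equation
\begin{equation}\label{evol}
\dot\Psi_t=\big(A_t+\sqrt x\,(B_t-B_t^\dag)\big)\Psi_t,\qquad 0\le t\le1 .
\end{equation}
The operators $A_t,B_t$ are piecewise constant and independent of $x$. The operator $A_t$
is anti-Hermitian and preserves the charge, while $B_t$ raises the charge by one.
The \emph{energy} of a solution is $\int_0^1\|B_t^\dag\Psi_t\|^2dt$.

\begin{lemma}\label{lem:proc}
Let $\Psi_t(x)$ and $\Psi'_t(x)$ solve (\ref{evol}) with $\Psi_0=|0\ra$ and
$\Psi'_1=|0\ra$. Then $F(x)=\Real\la0|\Psi_1(x)\ra$ has a certificate whose cost is at most
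the sum of their energies.
\end{lemma}

\begin{proof}
For real $z$, let $Z$ act as $z^k$ on charge $k$, so that $ZB_t=zB_tZ$. If $\chi$ and $\xi$
are solutions with parameters $x$ and $y$ respectively, then
\begin{equation}\label{deriv}
\frac d{dt}\la\chi,Z\xi\ra=(z\sqrt y-\sqrt x)\la B_t^\dag\chi,Z\xi\ra
+(z\sqrt x-\sqrt y)\la\chi,ZB_t^\dag\xi\ra .
\end{equation}
Regard the following as vectors in $L^2([0,1])$, using the real part of the inner product:
\[
u=\tfrac1{\sqrt2}(\Psi_t,\ \Psi'_t),\quad
v=\tfrac1{\sqrt2}\big((1-t)B_t^\dag\Psi_t,\ -tB_t^\dag\Psi'_t\big),\quad
w=\tfrac1{\sqrt2}\big(-B_t^\dag\Psi'_t,\ B_t^\dag\Psi_t\big).
\]
Let $u_k,v_k,w_k$ be their components of charge $k$.

The quantity $\la\Psi_t(x),Z\Psi_t(y)\ra$ equals $1$ at $t=0$, and its analogue for $\Psi'$
equals $1$ at $t=1$. Integrating both by parts with (\ref{deriv}) gives (\ref{c1}).
The quantity $\Real\la\Psi'_t(x),Z\Psi_t(y)\ra$ equals $F(x)$ at $t=0$ and $F(y)$ at $t=1$.
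Integrating (\ref{deriv}) and antisymmetrizing in $x,y$ gives (\ref{c2}). The bound on the
cost is immediate.
\end{proof}

An \emph{experiment} is a process started in $|0\ra$, followed by the measurement of a
charge-preserving projector $\Pi$. Its \emph{value} is $\|\Pi\Psi_1(x)\|^2$. Its
\emph{energy} $E(x)$ is the sum of the energies of the solutions ending in $\Psi_1(x)$ and
in $(1-2\Pi)\Psi_1(x)$. It has \emph{strength} $\beta$ if every $B_t$ is $\beta$ times a
partial isometry, possibly zero.

\begin{lemma}\label{lem:exp}
(a) Perform $r$ independent experiments with energies $E_1,\ldots,E_r$, all with the same
$x$. For any $g:\{0,1\}^r\to[-1,1]$, the expectation $F(x)$ of $g$ on the outcomes has a
certificate of cost $O(r\sum_jE_j)$.

(b) For an experiment of strength $\beta$, the function $P=E/(2\beta^2)$ takes values in
$[0,1]$ and has a certificate of cost $O(\beta^2P)$.

(c) If all strengths are at most $\beta$, then $F$ and $P$ are power series in $x$ whose
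$l$-th coefficients are at most $(O(r\beta))^{2l}$ in absolute value, where $r=1$ for $P$.
\end{lemma}

\begin{proof}
(a) By convexity we may take $g=\pm1$. Run the $r$ processes simultaneously on the tensor
product, apply the sign $g$, and run them backwards. After rescaling time this is a process
with $\la0|\Psi_1\ra=F(x)$. The two solutions of Lemma~\ref{lem:proc} are time reversals of
each other, so it suffices to bound the energy of one.

By the Cauchy--Schwarz inequality, this energy is $O(r)$ times the sum of the energies
computed with the operator $B_t$ of one factor at a time. Let $\Psi^{(j)}$ be the final
state of the $j$-th experiment. After the sign is applied, the joint state has the form
$\Psi^{(j)}\otimes\chi+(1-2\Pi_j)\Psi^{(j)}\otimes\chi'$ with $\|\chi\|,\|\chi'\|\le1$.
Thus factor $j$ contributes $O(E_j)$.

(b) Consider the round trip from (a) with $r=1$ and sign $1-2\Pi$. Stop it at a given moment
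of the forward or backward leg, and measure the projector onto the range of the current
$B_t$. Let $P_*(x)$ be the value of this new experiment. Its reflected final state differs
from its final state by a vector of squared norm $4P_*$. Hence its energy is
$O(E+\beta^2P_*)$. The average of $P_*$ over the stopping moment is $P$, so the claim follows
from (a) and convexity.

(c) Expand these round trips in a Dyson series in $\sqrt x$. Only even orders return to
charge zero.
\end{proof}

\subsection{From algorithms to experiments}\label{subs:sim}

Consider a $T$-query algorithm whose oracle consists of $S$ independent samples from a
distribution $p$. Store the samples in $S$ registers with basis
$|\bot\ra,|1\ra,\ldots,|N\ra$, and let
\[
H_p=\sum_i\sqrt{p_i}\,\big(|i\ra\la\bot|-|\bot\ra\la i|\big).
\]
We may take each register to be in the state
$\sum_i\sqrt{p_i}\,|i\ra=e^{\pi H_p/2}|\bot\ra$. A query is then a lookup controlled by the
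addressed register. Let the lookup act trivially on $|\bot\ra$. After a change of basis, all
registers start in $|\bot\ra$, and a query consists of $e^{\pi H_p/2}$ on the addressed
register, the lookup, and $e^{-\pi H_p/2}$ on the addressed register.

We also add a register holding the uniform superposition of all permutations of $[N]$, and
let the lookup return the permuted label. The resulting circuit is unitary for every
$p\in[0,1]^N$, normalized or not. Its acceptance probability depends only on the histogram
$h$ of $p$, and we denote it by $a(h)$.

Let $m$ be a histogram of $N-k$ elements. Give the other $k$ elements, forming a set $I$,
the common value $x$. Then
\[
f_{m,k}(x)=a(m+k\delta_x)
\]
is the value of an experiment. Its charge is the number of registers holding a label in $I$.
During the rotations, $B_t$ is a multiple of $\sum_{i\in I}|i\ra\la\bot|$ on the addressed
register, and at other times it is zero. The strength is $\beta=O(T\sqrt k)$.

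Permuting the $m(x)+k$ labels of value $x$, together with the corresponding change in the
permutation register, fixes the initial state. It also commutes with every step and with the
final measurement. So in both solutions defining $E(x)$, the addressed register holds a label
in $I$ with probability at most $k/(m(x)+k)$. In the notation of Lemma~\ref{lem:exp},
\begin{equation}\label{att}
P(x)\le\frac k{m(x)+k}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:main}: light values}\label{subs:light}

We first replace $p$ by a distribution $\tilde p$ with few distinct values. Consider all
nonnegative weights on the light values of $p$ that have the same moments of orders
$0,\ldots,K$ as the light part of $h_p$. They form a polytope, and a vertex has at most $K+1$
nonzero weights. Round these weights down. At most $K$ elements are now missing. Give them the
common value that restores the total probability. This value is a weighted average of light
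values, so it is light.

Together with the non-light elements of $p$, this defines a rational distribution $\tilde p$.
Its values need not all lie in $\Omega$, which causes no difficulty because experiments are
defined for every $x$. The moments of $p$ and $\tilde p$ satisfy
\begin{equation}\label{mom}
\Big|\sum_ip_i^l-\sum_i\tilde p_i^{\,l}\Big|\le
\begin{cases}K\theta^l&\mbox{if } l\le K,\\ N\theta^l&\mbox{if } l>K.\end{cases}
\end{equation}
Define $\tilde q$ in the same way. Put $n=h_{\tilde p}$, $n'=h_{\tilde q}$ and
$\sigma=n'-n$. The set $\Omega_0$ of values occurring in $\tilde p$ or $\tilde q$ has at most
$3M$ members.

Let $S$ be a large multiple of all the denominators, and fix any $T$-query algorithm for this
$S$. By (F1) it is enough to prove $|a(h_p)-a(h_q)|\le3/20$. We begin with
\begin{equation}\label{light}
|a(h_p)-a(n)|\le1/20,\qquad |a(h_q)-a(n')|\le1/20 .
\end{equation}
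Suppose that the first inequality fails. By (F1), a constant number of runs with fresh random
permutations distinguishes the relabelings of $p$ and $\tilde p$. By (F2), so does a classical
algorithm with $O(T^2)$ queries. Since $S$ is large, its queries to a randomly permuted oracle
can be replaced by independent samples. We may take their number to be Poisson with mean
$L=O(T^2)$, and let the decision depend only on how many elements appear exactly $j$ times,
for each $j\ge1$.

The non-light elements contribute identically in the two cases. By (F3), the contribution of the
light elements of $p$ is within $O(L\theta)$ of independent Poisson variables with means
$\sum_{i\ \rm light}e^{-Lp_i}(Lp_i)^j/j!$, and similarly for $\tilde p$. By Taylor expansion and
(\ref{mom}), the two vectors of means have $L_1$-distance $O(KL\theta+N(2L\theta)^{K+1})$.
For large $c_3$ the two cases are therefore indistinguishable. This contradiction proves
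(\ref{light}). It remains to show that $|a(n)-a(n')|\le1/20$.

\subsection{Proof of Lemma~\ref{lem:main}: affordable experiments}

Set $R=K^3$ and $\rho=100M^3R$. Call a histogram on $\Omega_0$ \emph{near} if it is within
$L_\infty$-distance $\rho$ of the segment from $n$ to $n'$. A \emph{near experiment} is one of the
experiments $f_{m,k}$ with $m$ near and $1\le k\le R$.

We shall combine at most $r=O(M^2K/\eta^2)$ near experiments. By Lemma~\ref{lem:exp}(c) and
(\ref{mom}), for large $c_3$ all the resulting functions $F$ and $P$ are tame. Moreover, their sums
over $h_p$ and $n$ differ by at most $\eta$, and so do their sums over $h_q$ and $n'$.

The bound (\ref{att}) controls the cost of an experiment only on histograms resembling $m$. To control
it on all of $\calH$, we use that the cost is itself a statistic that could split $\calH$.

Consider a near experiment. Exchanging $p$ and $q$ if necessary, we have $n(x)\le2(m(x)+\rho)$ for
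all $x$. Then (\ref{att}) gives $n(x)P(x)\le2\rho$, and hence $\la P,h_p\ra\le6M\rho+1$.
Let $W=\sup_{h\in\calH}\la P,h\ra$ and suppose that $W\ge1$. The function $P/W$ is tame. By
Lemma~\ref{lem:exp}(b) it has a certificate whose total cost on $\calH$ is at most
$O(\beta^2)\le T'^2$. As it does not split $\calH$, we get $W-\la P,h_p\ra\le\eta W$.
Therefore $W=O(M\rho)$, and
\[
\la E,h\ra=O(T^2RM\rho)\quad\mbox{for all }h\in\calH .
\]
Now let $F$ be a combination of at most $r$ near experiments as in Lemma~\ref{lem:exp}(a). For large
$c_2$ its total cost on $\calH$ is at most $T'^2$. It does not split $\calH$, so
$|\la F,h_p-h_q\ra|\le\eta$, and thus
\begin{equation}\label{blind}
|\la F,\sigma\ra|\le3\eta .
\end{equation}

The algorithm may be able to notice a change in a single element. To handle this, join
$x,y\in\Omega_0$ by an edge if $|f_{m,1}(x)-f_{m,1}(y)|\le\eta$ for every near histogram $m$ of
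$N-1$ elements. Call the connected components \emph{clusters}. Moving one element within its cluster
changes $a$ by at most $3M\eta$, provided that the other elements form a near histogram.

For any two values in different clusters there is a near experiment whose values differ by more than
$\eta$. Repeating each of these $O(M^2)$ experiments $O(K/\eta^2)$ times identifies the cluster of
$x\in\Omega_0$ with error probability at most $2^{-K}$. So for every cluster $G$, the functions
$1_G$ and $1_Gf_{m,k}$ are within $2^{-K}$ on $\Omega_0$ of functions covered by (\ref{blind}).
It follows that
\begin{equation}\label{cluster}
\sum_{x\in G}\sigma(x)=0,\qquad
\Big|\sum_{x\in G}\sigma(x)\,a(m+k\delta_x)\Big|\le4\eta
\end{equation}
for every near experiment. The first sum vanishes because it is an integer of absolute value at
most $4\eta$.

\subsection{Proof of Lemma~\ref{lem:main}: interpolation}\label{subs:interp}

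We shall extend $a$ to fractional histograms and differentiate it in the direction $\sigma$.
An experiment can add copies of an unknown element but cannot remove them. We therefore need an
accurate formula for a derivative that uses only forward shifts.

\begin{lemma}\label{lem:diff}
Let $\phi$ be the centered Gaussian density with standard deviation $K^2$. For large $K$ there are
real numbers $b_0,\ldots,b_R$ such that $\sum_k|b_k|=O(K)$, $|\sum_kb_k|\le2^{-K}$, and
\[
\sum_{j\in\mathbb Z}\Big|\phi'(s-j)-\sum_{k=0}^Rb_k\phi(s-j+k)\Big|\le2^{-K}
\quad\mbox{for all real }s.
\]
\end{lemma}

\begin{proof}
Let $\epsilon=1/K$ and $\omega=(1-\zeta)/(1+\epsilon-\zeta)$. Then
$\zeta=(1-(1+\epsilon)\omega)/(1-\omega)$, so near $\zeta=1$
\[
\log\zeta=\sum_{l\ge1}\frac{1-(1+\epsilon)^l}l\,\omega^l .
\]
Let $b(\zeta)=\sum_{k\ge0}b_k\zeta^k$ be the sum of the first $K$ terms. Each of them has a
coefficient of absolute value at most $2\epsilon$. On the disc $|\zeta|\le1+\epsilon/2$ we have
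$|\omega|\le1$, and hence $|b(\zeta)|\le2$. Cauchy's estimate gives
$|b_k|\le2(1+\epsilon/2)^{-k}$. As $b(1)=0$, this proves the first two claims. It also shows that
the coefficients with $k>R$ have total size $e^{-\Omega(K^2)}$.

If $\zeta=e^{i\xi}$ and $|\xi|\le\epsilon/8$, then $|\omega|\le1/8$ and
$|b(\zeta)-i\xi|\le4^{-K}$. Outside this range the Fourier transform $e^{-K^4\xi^2/2}$ of $\phi$
contributes $e^{-\Omega(K^2)}$. By Fourier inversion, every summand in the last claim is
$O(4^{-K})$. The summands with $|s-j|>2R$ add up to $e^{-\Omega(K^2)}$.
\end{proof}

By (\ref{cluster}), each cluster holds the same number of elements in $n$ as in $n'$. Call a cluster
\emph{large} if this number is at least $12M^2R$, and choose a base value $x_G$ in every cluster $G$.
Modify $n$ by moving elements within clusters, so that every value in a large cluster occurs at least
$4MR$ times, and all elements of any other cluster have the base value. This takes at most $36M^3R$
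moves and produces a histogram $\mu$. Obtain $\mu'$ from $n'$ in the same way, and put
$\sigma'=\mu'-\mu$. Then $\sigma'$ is supported on the large clusters, sums to zero on each of them,
and satisfies $\|\sigma'-\sigma\|_1\le\poly(M)$. In this subsection $\poly(M)$ denotes a power of $M$
that does not depend on $c_1$.

Call the non-base values of the large clusters \emph{free}. An integer vector $j$ of counts for the free
values determines a histogram $h_j$, whose base counts are fixed by the cluster totals. Set $a(h_j)=0$ if
some count is negative. For real vectors $s$ define
\[
\tilde a(s)=\sum_ja(h_j)\,\phi_s(j),\qquad \phi_s(j)=\prod_{x\ \rm free}\phi(s_x-j_x).
\]
By Poisson summation, $\sum_j\phi_s(j)=1\pm O(M2^{-K})$. The terms with $\|j-s\|_\infty>R$ contribute
$O(M2^{-K})$. If $s$ is on the segment between the free counts of $\mu$ and $\mu'$, then for all remaining
terms the histograms $h_j-k\delta_{x_G}$, with $G$ large and $0\le k\le R$, are nonnegative and near.

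At the endpoint $\mu$, each remaining $h_j$ is reached from $n$ by $\poly(M)$ moves within clusters, through
near histograms. The same holds for $\mu'$ and $n'$. Thus $\tilde a$ is within $\poly(M)\eta$ of $a(n)$ and
$a(n')$ at the two endpoints.

For a free value $x$ in a cluster $G$, Lemma~\ref{lem:diff} and a shift of the summation index give
\[
\frac{\partial\tilde a}{\partial s_x}
=\sum_j\phi_s(j)\sum_kb_k\,a(h_j-k\delta_{x_G}+k\delta_x)+O(2^{-K}).
\]
For $x=x_G$ the double sum is $O(2^{-K})$, since $\sum_kb_k$ is. So the derivative of $\tilde a$ along the
segment equals
\[
\sum_j\phi_s(j)\sum_{G\ \rm large}\ \sum_kb_k\sum_{x\in G}\sigma'(x)\,
a(h_j-k\delta_{x_G}+k\delta_x)
\]
up to an error $N2^{-K}\poly(M)$, where $j$ now ranges over $\|j-s\|_\infty\le R$.

The innermost sum vanishes for $k=0$. For $k\ge1$, the function
$x\mapsto a(h_j-k\delta_{x_G}+k\delta_x)$ varies by at most $3MR\eta$ on $G$. Replacing $\sigma'$ by
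$\sigma$ therefore changes the innermost sum by at most $\poly(M)\eta$, and after this replacement it is
bounded by (\ref{cluster}). Integrating along the segment, we obtain
$|a(n)-a(n')|\le\poly(M)\eta\le1/20$ for large $c_1$. Together with (\ref{light}), this proves
Lemma~\ref{lem:main}.\qed

\subsection{Many large values}\label{subs:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take distinct rationals $x_1,\ldots,x_N\in[1/(2N),2/N]$ with sum $1$, and a rational $\delta>0$ that is
sufficiently small in terms of them. For $b\in\{0,1\}^{N/2}$, let $p^b$ have probabilities
$x_{2j-1}+b_j\delta$ and $x_{2j}-b_j\delta$. The histogram determines $b$. The problem is to compute the
parity of $b$ from a relabeling of $p^b$.

To distinguish two given instances, first recover the relabeling from a number of samples independent of
$\delta$. Then estimate one probability within $\delta/3$ by amplitude estimation~\cite{BHMT}. For small
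$\delta$ this takes $O(1/(\delta\sqrt N))$ queries in total.

For the lower bound, let $\Psi_b$ be the state of the circuit of Section~\ref{subs:sim} on input $p^b$. Let
$\Pi_j$ project onto the states in which the addressed register holds $2j-1$ or $2j$. Suppose that $b'$
differs from $b$ only in bit $j$. During a rotation generated by $\pm H_p$, the inner product
$\la\Psi_b,\Psi_{b'}\ra$ changes at rate $O(\delta\sqrt N)(\|\Pi_j\Psi_b\|+\|\Pi_j\Psi_{b'}\|)$. At other
times it is constant. Since $\sum_j\|\Pi_j\Psi_b\|\le\sqrt N$, its average over $b$ and $j$ changes by
$O(\delta)$ per query. The average starts at $1$. By (F1), for a correct algorithm and large $S$ it ends below
$0.95$ in absolute value. Hence $\Omega(1/\delta)$ queries are necessary.
\end{proof}

\section{A closed form for probabilities of order $1/N$}\label{sec:flat}

In this section we prove Theorem~\ref{thm:flat}. We work on the fixed set $\Omega=\{a_1,\ldots,a_D\}$, and all
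constants may depend on it. For $0<\gamma\le1$ put $\pi_k=\gamma^{1-2^{-k}}$, so that $\pi_0=1$ and
$\pi_k^2=\gamma\pi_{k-1}$.

\begin{lemma}\label{lem:flat}
(a) For $1\le k<D$, the function $\pi_kx^k$ has a certificate of cost $O(\gamma)$.

(b) If $F$ has a certificate of cost $O(\gamma)$, then
$F(x)=b_0+\sum_{k=1}^{D-1}b_kx^k+O(\pi_D)$, where $b_k=O(\pi_k)$ for $k\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Rescaling $v$ and $w$ by $\sqrt N$ turns certificates of cost $c$ on $\Omega$ into certificates of cost $Nc$ on
$\Omega/N$, and conversely. Every value occurs $\Theta(N)$ times in $p$ and $q$ together, so the objective in
(\ref{tau}) is $\Theta(N^2\max_xc(x))$.

We have $\Delta_0=\Delta_1=0$. Inverting a Vandermonde matrix gives
$1\le\|h_p-h_q\|_1=O(\max_{k<D}\Delta_k)$. By Lemma~\ref{lem:flat}, the largest difference of sums attainable at
cost $O(\gamma)$ is therefore $\Theta(\max_{2\le k<D}\pi_k\Delta_k)$. It reaches order one when
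$\sqrt\gamma=\Theta(\min_k\Delta_k^{-2^{k-1}/(2^k-1)})$, and this quantity is $O(1)$. This gives the formula for
$\tau$. The bounds on $Q$ follow from (\ref{upper}) and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
(a) Given $\epsilon_0,\ldots,\epsilon_{D-1}>0$ and $\epsilon_D=0$, let $A_j=\prod_{l<j}2\epsilon_l$ and
$r_j(x)=\prod_{l\le j}(1+\epsilon_lx)^{-1}$. For $0\le j\le D$ define vectors in $\mathbb R^2$ by
\[
u_j(x)=\sqrt{A_j}\,x^{j/2}r_j(x)\,(1,\ \epsilon_jx),\qquad
v_j(x)=\sqrt{A_j}\,x^{(j+1)/2}r_j(x)\,(\epsilon_j,\ 0).
\]
They satisfy (\ref{c1}), whose coefficient of $z^j$ reduces to
$1+\epsilon_j^2xy=(1+\epsilon_jx)(1+\epsilon_jy)-\epsilon_j(x+y)$.

We take a convex combination of such solutions. Give weight $1/2$ to the one with
$\epsilon_j=\gamma^{2^{-j-1}}$ for $j<D$. It has $A_j=2^j\pi_j$ and $\epsilon_j^2=\gamma/\pi_j$.
Next, for each $j$ the functions $(1+\epsilon x)^{-j-1}$ with $\epsilon>0$ span all functions on $\Omega$, since a
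signed measure annihilating them has all moments zero. Fix a finite set of numbers $\epsilon$ that suffices for all
$j<D$. Share the weight $\gamma/2$ equally among the corresponding solutions with
$\epsilon_0=\cdots=\epsilon_{D-1}=\epsilon$. Give the remaining weight to the trivial solution $u_0=1$, $v=0$.

In the combination, $\sum_j\|v_j\|^2=O(\gamma)$. For $j<D$ there is also a vector $e_j$ with
\[
\la e_j,u_j(x)\ra=x^{j/2}\quad\mbox{for all }x\in\Omega,\qquad \|e_j\|^2=O(1/\pi_j).
\]
Indeed, the first solution provides $x^{j/2}r_j(x)$ with squared norm $O(1/\pi_j)$. The others provide the remainder
$x^{j/2}\cdot O(\epsilon_j)$ with squared norm $O(\epsilon_j^2/\gamma)$.

Set $w_j(x)=-\pi_kx^{k-(j+1)/2}e_j$ for $j<k$, and $w_j=0$ otherwise. The sum defining $\Gamma_w$ telescopes to
$\Gamma_w(x,y)=\pi_k(x^k-z^k(xy)^{k/2})$. This gives (\ref{c2}) for $F=\pi_kx^k$, and
$\sum_j\|w_j\|^2=O(\pi_k^2/\pi_{k-1})=O(\gamma)$.

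(b) For a bounded real function $m$ on $\Omega$, write $u_k[m]=\sum_xm(x)u_k(x)$ and $m'(x)=\sqrt x\,m(x)$.
The coefficient of $z^k$ in (\ref{c1}) gives
\[
\|u_k[m]\|^2=2\la v_{k-1}[m],u_{k-1}[m']\ra-2\la v_k[m'],u_k[m]\ra,
\]
where for $k=0$ the first term on the right is replaced by $(\sum_xm(x))^2$. By induction on $k\le D$, the left side
is $O(\pi_k)$ in general, and $O(\gamma)$ if $\sum_xm(x)x^{k/2}=0$. Fix a positive $y\in\Omega$ and let
$\bar u_k=y^{-k/2}u_k(y)$. Then $u_k(x)=x^{k/2}\bar u_k+O(\sqrt\gamma)$ and $\|\bar u_k\|^2=O(\pi_k)$.

Put $g_k(x)=\la w_k(x),\bar u_k\ra$, which is $O(\pi_{k+1})$. For our fixed $y$, the coefficients of $z^0$ and
$z^k$ in (\ref{c2}) read
\[
F(x)=b_0-\sqrt x\,g_0(x)+O(\gamma),\qquad
\sqrt x\,g_k(x)-g_{k-1}(x)=b_kx^{k/2}+O(\gamma),
\]
where $b_k=y^{-k/2}(\sqrt y\,g_k(y)-g_{k-1}(y))=O(\pi_k)$ for $k\ge1$. Substitute the second relation into the first
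for $k=1,\ldots,D-1$. The remainder is $-x^{D/2}g_{D-1}(x)+O(\gamma)=O(\pi_D)$.
\end{proof}

\end{document}
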